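# ROBUST JOINT SPARSE RECOVERY VIA SIMULTANEOUS ORTHOGONAL MATCHING PURSUIT WITH AN ARBITRARY SELECTION NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous orthogonal matching pursuit (SOMP) recovers $r$ signals with a common support of size $K$ by repeatedly choosing the column whose vector of residual correlations has the largest norm. Zhang and Wang proved robust recovery in $\lceil 2.8K\rceil$ iterations from $O(K\log\frac nK)$ Gaussian measurements, by an argument that applies to the Euclidean norm. We extend their theorem to every norm and lower the iteration count to $\lceil(1+\varepsilon)K\rceil$. If the norm is within a factor $d$ of the Euclidean one, then $O_\varepsilon(K(d^2+\log\frac nK))$ Gaussian measurements suffice for all signals and all noise matrices at once. The added term $Kd^2$ cannot be avoided for $\ell_p$ norms. For a signal fixed in advance it disappears: $K$ iterations and $O(K\log n)$ measurements suffice, whatever the norm and however large $r$ is.

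*Index Terms*— Multiple measurement vectors (MMV), greedy selection, restricted isometry property (RIP), sampling complexity.

## 1. INTRODUCTION

In the multiple measurement vectors (MMV) problem, one observes

$$\mathbf Y=\mathbf\Phi\mathbf X+\mathbf W,\tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ has columns $\phi_i$ and $\mathbf W$ is noise. The unknown $\mathbf X\in\mathbb R^{n\times r}$ is joint $K$-sparse, meaning that at most $K$ of its rows are nonzero. A standard solver is SOMP [1], given in Algorithm 1. For $r=1$ it is orthogonal matching pursuit (OMP).

> **Algorithm 1: SOMP with selection norm $\|\cdot\|$**
>
> **Input:** $\mathbf\Phi$, $\mathbf Y$, $K$ and an iteration count $N\ge K$. Set $S^0=\emptyset$, $\mathbf R^0=\mathbf Y$.
>
> **For** $t=1,\dots,N$:
> 1. Form $S^t$ by adding to $S^{t-1}$ the new index $i$ with the largest *score* $\|\phi_i'\mathbf R^{t-1}\|$, breaking ties by smallest index.
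> 2. Let $\hat{\mathbf X}^t$ be the least squares fit on $S^t$, and $\mathbf R^t=\mathbf Y-\mathbf\Phi\hat{\mathbf X}^t$.
>
> **Output:** the least squares fit $\hat{\mathbf X}$ on the $K$ rows of $\hat{\mathbf X}^N$ of largest $\ell_2$ norm.

The original algorithm uses the $\ell_1$ norm [1], and $\ell_p$ norms are studied in [2]. We allow any norm on $\mathbb R^r$, scaled so that

$$\|\mathbf v\|_2\le\|\mathbf v\|\le d\,\|\mathbf v\|_2.\tag{2}$$

For the $\ell_p$ rule, $d^2=r^{|2/p-1|}$.

Uniform guarantees are usually stated through the isometry constant $\delta_s=\max_{|T|\le s}\|\mathbf\Phi_T'\mathbf\Phi_T-\mathbf I\|_2$. Those for exactly $K$ iterations require $\delta_{K+1}$ of order $K^{-1/2}$ [3]. T. Zhang [4] showed that a constant suffices for OMP with $O(K)$ iterations, and Wang and Shim [5] reduced the count to $\lceil2.8K\rceil$. Y. Zhang and Wang [6] carried this over to model (1), obtaining

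$$\|\mathbf X-\hat{\mathbf X}\|_F\le C\|\mathbf W\|_F\quad\text{for }N=\lceil2.8K\rceil,\ \ \delta_{\lceil3.8K\rceil}<2\cdot10^{-5}.\tag{3}$$

Hence $O(K\log\frac nK)$ Gaussian measurements suffice. They asked whether $2K$ iterations are enough.

There are also nonuniform results. OMP recovers most random signals in $(1+\varepsilon)K$ iterations [7], and any fixed signal in $K$ iterations from $O(K\log n)$ Gaussian measurements [8]. SOMP with random coefficients is analyzed in [2].

The algorithm displayed in [6] uses the $\ell_1$ rule, but the proof uses maximality of the $\ell_2$ score (see (7) there). A general rule acts as a weak Euclidean rule with parameter $1/d$. The weak greedy analysis of [9] would then call for order $d^2K$ iterations, and for the RIP of that order.

We avoid this loss. For Gaussian $\mathbf\Phi$, our results are as follows.

- Every selection norm gives uniform robust recovery in $\lceil(1+\varepsilon)K\rceil$ iterations (Theorem 2) once
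$$m\ge C\varepsilon^{-3}K\big(d^2+\log(en/K)\big).\tag{4}$$
 This follows from a deterministic theorem that contains (3) for the Euclidean rule (Theorem 1).
- The term $Kd^2$ is necessary for $\ell_p$ rules with $p<\infty$ and $r\le K$, once $d^2$ exceeds a multiple of $\log n$ (Theorem 3). In particular, (3) is false for the $\ell_1$ rule when $r$ is large.
- For a fixed signal, $K$ iterations and $m\ge CK\log n$ suffice, with $C$ independent of the norm and of $r$ (Theorem 4).

We use the following notation. A prime denotes transposition, $S$ is the row support of $\mathbf X$, and $\mathbf P_T$ projects onto the range of $\mathbf\Phi_T$. Index sets as superscripts select rows and as subscripts select columns, and $\mathbf M_{IJ}$ has rows $I$ and columns $J$. "Gaussian $\mathbf\Phi$" means i.i.d. $\mathcal N(0,1/m)$ entries, and $\mathbf g$ is a standard Gaussian vector. Unless stated otherwise, $C$, $c_0$ and the constants in $\lesssim$ and $O(\cdot)$ are positive and absolute, and may change between occurrences. Put

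$$\|\mathbf Z\|_{\rm mix}=\Big(\sum_j\|\mathbf Z^j\|^2\Big)^{1/2},\qquad\|\mathbf M\|_\to=\max_{\|\mathbf Z\|_{\rm mix}\le1}\|\mathbf M\mathbf Z\|_{\rm mix}.$$

The norm $\|\cdot\|_\to$ is submultiplicative and does not increase on passing to submatrices. Testing on rank-one $\mathbf Z$, and using (2) and Cauchy–Schwarz, gives

$$\|\mathbf M\|_2\le\|\mathbf M\|_\to\le\min\{d\|\mathbf M\|_2,\ \|\mathbf M\|_F\}.\tag{5}$$

## 2. RESIDUAL ANALYSIS OF SOMP

A *list* $V$ is an ordered set of column indices, which we relabel $1,\dots,|V|$. Its *tails* are the sets $\{t,\dots,|V|\}$. When $\mathbf\Phi_V$ has full column rank, Gram–Schmidt gives $\mathbf\Phi_V=\mathbf Q\mathbf L'$. Here $\mathbf Q$ has orthonormal columns $\mathbf q_i$, and $\mathbf L$ is lower triangular with positive diagonal.

In this section, $V$ consists of $S^N$ in order of selection, followed by $S\setminus S^N$. Assume full column rank and set

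$$\mathbf Z=\mathbf\Phi_V^\dagger\mathbf Y=\mathbf X^V+\mathbf\Phi_V^\dagger\mathbf W,\qquad z_j=\|\mathbf Z^j\|,\qquad\nu=\|\mathbf\Phi_V^\dagger\mathbf W\|_{\rm mix}.$$

**Proposition 1.** *If $J$ is the tail starting at $t\le N$, then*

$$\mathbf\Phi_J'\mathbf R^{t-1}=\mathbf L_{JJ}\mathbf L_{JJ}'\mathbf Z^J.$$

*In particular, $\phi_t'\mathbf R^{t-1}$ is row $t$ of $\operatorname{diag}(\mathbf L)\mathbf L'\mathbf Z$.*

*Proof:* Let $\mathbf B=\mathbf Q'\mathbf Y=\mathbf L'\mathbf Z$. We have $\mathbf R^{t-1}=\mathbf Y-\sum_{i<t}\mathbf q_i\mathbf B^i$ and $\phi_j=\sum_{i\le j}L_{ji}\mathbf q_i$. So $\phi_j'\mathbf R^{t-1}=\sum_{t\le i\le j}L_{ji}\mathbf B^i$. Triangularity gives $\mathbf B^J=\mathbf L_{JJ}'\mathbf Z^J$. $\square$

Let $\sigma_t$ be the winning score at iteration $t$, and $\mu_*=\min_{t\le N}\sigma_t$. For $\mu\ge\mu_*$, let $J(\mu)$ be the tail starting at the first $t$ with $\sigma_t\le\mu$. This tail is controlled by the rows that are not much larger than $\mu$.

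**Proposition 2.** *Suppose that $\|\mathbf L_{JJ}\mathbf L_{JJ}'-\mathbf I\|_\to\le\gamma$ for all tails, where $0<\gamma<1$. Put $\rho=\gamma^{2/3}$. Then for all $\mu\ge\mu_*$,*

$$(1-\rho)\|\mathbf Z^{J(\mu)}\|_{\rm mix}^2\le\nu^2+\sum_{j\in S:\ (1-\rho)z_j\le\mu}z_j^2.\tag{6}$$

*Proof:* Write $J=J(\mu)$. By Proposition 1 and the greedy rule, all rows of $\mathbf L_{JJ}\mathbf L_{JJ}'\mathbf Z^J$ have norm at most $\mu$. Therefore

$$\sum_{j\in J}(z_j-\mu)_+^2\le\gamma^2\|\mathbf Z^J\|_{\rm mix}^2.$$

A row with $(1-\rho)z_j>\mu$ satisfies $\rho z_j<z_j-\mu$. Such rows therefore carry at most a fraction $\gamma^2/\rho^2=\rho$ of $\|\mathbf Z^J\|_{\rm mix}^2$. The rows outside $S$ carry at most $\nu^2$. All remaining rows appear in the sum in (6). $\square$

## 3. ROBUSTNESS OF SOMP

### 3.1. Preliminaries

For a general norm, the following property takes the place of the RIP.

**Definition 1.** *The matrix $\mathbf\Phi$ is $(s,\gamma,\beta,N_0)$-regular, where $0<\gamma<1$, if every list of length at most $s$ has full column rank and satisfies:*

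*(a) $\|\mathbf L_{JJ}\mathbf L_{JJ}'-\mathbf I\|_\to\le\gamma$ for every tail $J$;*

*(b) after at most $N_0$ rows are set to zero, $\operatorname{diag}(\mathbf L)\mathbf L'$ has $\|\cdot\|_\to$-norm at most $\beta$.*

The discarded rows may depend on the list. This freedom lets us avoid a union bound over all orderings, which would cost $K\log K$ measurements.

We use these known Gaussian facts.

- **(G1)** [11, 12] If $F$ is 1-Lipschitz, then $\operatorname{Var}F(\mathbf g)\le1$ and $\Pr(F\ge\mathbb EF+u)\le e^{-u^2/2}$. The points at distance at least $u$ from a set of measure at least $1/2$ have measure at most $e^{-u^2/2}$. For locally Lipschitz $F$ and $q\ge2$, $\|F-\mathbb EF\|_{L^q}\lesssim\sqrt q\,\big\|\|\nabla F\|_2\big\|_{L^q}$.
- **(G2)** [10] An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$. For $a\ge b$, its singular values are within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$.
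- **(G3)** (Bartlett; see [13]) For Gaussian $\mathbf\Phi$ and a fixed list of length at most $m$, the entries of $\mathbf L$ below the diagonal are i.i.d. $\mathcal N(0,1/m)$.
- **(G4)** (Ehrhard [14]) For a nonzero seminorm $f$, the standard normal quantile of $\Pr(f(\mathbf g)\le t)$ is concave in $t>0$. Equivalently, $f(\mathbf g)$ has the law of $H(\xi)$, with $\xi\sim\mathcal N(0,1)$ and $H$ convex and increasing.
- **(G5)** [15, Theorem 1(i)] Suppose the joint covariance of centered jointly Gaussian vectors $\mathbf x_j$ is at most twice its block diagonal part. Then $\Pr(\mathbf x_j\in E_j\ \forall j)\le\prod_j\Pr(\mathbf x_j\in E_j)^{1/2}$.

A seminorm $f$ is a maximum of absolute values of linear forms, so its Lipschitz constant is at most $\sqrt{\pi/2}\,\mathbb Ef(\mathbf g)$.

### 3.2. Uniform robustness

**Theorem 1.** *Let $N\ge K$, and let $\mathbf\Phi$ be $(N+K,\gamma,\beta,N_0)$-regular. Suppose that $N\ge N_0+cK$ for some*

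$$c>c_*:=\frac{\beta^2}{(1-\gamma^{2/3})^3}.$$

*Then every joint $K$-sparse $\mathbf X$ and every $\mathbf W$ satisfy*

$$\|\mathbf X-\hat{\mathbf X}^N\|_{\rm mix}\le C_1\max_{|T|\le N+K}\|\mathbf\Phi_T'\mathbf W\|_{\rm mix},\qquad\|\mathbf X-\hat{\mathbf X}\|_F\le C_1d\,\|\mathbf W\|_F,\tag{7}$$

*where $C_1=C_\gamma\sqrt{c/(c-c_*)}$, and $C_\gamma$ depends only on $\gamma$ and is bounded for $\gamma\le1/2$.*

*Proof:* Use the notation of Section 2, and let $E$ be the set of rows discarded in (b). Since $\operatorname{diag}(\mathbf L)\mathbf L'$ is upper triangular, Proposition 1 gives

$$\sum_{t\le N,\ t\notin E,\ \sigma_t\le\mu}\sigma_t^2\le\beta^2\|\mathbf Z^{J(\mu)}\|_{\rm mix}^2\qquad(\mu\ge\mu_*).$$

Suppose $\mu_*>0$. Insert (6) and integrate against $2\mu^{-3}\,\mathrm d\mu$ over $[\mu_*,\infty)$. Each index on the left contributes exactly $1$. Each $j\in S$ in (6) contributes at most $(1-\rho)^{-2}$. Thus

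$$cK\le N-N_0\le\frac{\beta^2}{1-\rho}\Big(\frac K{(1-\rho)^2}+\frac{\nu^2}{\mu_*^2}\Big).$$

This rearranges to $K\mu_*^2/(1-\rho)^2\le c_*\nu^2/(c-c_*)$, which also holds if $\mu_*=0$. Now (6) at $\mu=\mu_*$ yields

$$(1-\rho)\|\mathbf Z^{J(\mu_*)}\|_{\rm mix}^2\le\frac{c\,\nu^2}{c-c_*}.\tag{8}$$

Let $\mathbf G=\mathbf L\mathbf L'$ and $\mathbf U=\mathbf Z-(\hat{\mathbf X}^N)^V$. The rows of $\mathbf G\mathbf U=\mathbf\Phi_V'\mathbf R^N$ in $S^N$ vanish, so $\|\mathbf U^{S^N}\|_{\rm mix}\le\gamma\|\mathbf U\|_{\rm mix}$. The other rows of $\mathbf U$ are rows of $\mathbf Z^{J(\mu_*)}$. Hence

$$(1-\gamma^2)\|\mathbf U\|_{\rm mix}^2\le\|\mathbf Z^{J(\mu_*)}\|_{\rm mix}^2.$$

Also, $\|\mathbf X-\hat{\mathbf X}^N\|_{\rm mix}\le\|\mathbf U\|_{\rm mix}+\nu$ and $\nu\le\|\mathbf\Phi_V'\mathbf W\|_{\rm mix}/(1-\gamma)$. With (8), these give the first bound in (7).

By (a) and (5), $\delta_{N+K}\le\gamma$. So $\|\mathbf\Phi_T'\mathbf W\|_{\rm mix}\le\sqrt2\,d\|\mathbf W\|_F$ for $|T|\le N+K$. Let $\tilde{\mathbf X}$ keep the $K$ largest rows of $\hat{\mathbf X}^N$. Best $K$-row approximation and least squares optimality give

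$$\|\mathbf X-\tilde{\mathbf X}\|_F\le2\|\mathbf X-\hat{\mathbf X}^N\|_F,\qquad\|\mathbf\Phi(\mathbf X-\hat{\mathbf X})\|_F\le\|\mathbf\Phi(\mathbf X-\tilde{\mathbf X})\|_F+2\|\mathbf W\|_F.$$

The second bound follows from the first and $\delta_{2K}\le\gamma$. $\square$

**Remark 1.** For the Euclidean rule, a matrix with unit columns and $\delta_s\le\delta<1$ is $(s,\delta,\sqrt{1+\delta},0)$-regular. Indeed, $(\mathbf L_{JJ}\mathbf L_{JJ}')^{-1}$ is a principal submatrix of $(\mathbf L\mathbf L')^{-1}$, and $L_{tt}\le1$. Theorem 1 therefore contains (3), with $1/8$ in place of $2\cdot10^{-5}$. It allows $2K$ iterations when $\delta_{3K}\le1/13$.

The main step for other norms is to establish regularity with $\beta$ close to $1$.

**Proposition 3.** *Let $\mathbf\Phi$ be Gaussian and $n\ge3K$. Put $b=\log(en/K)$ and $\eta^2=K(d^2+b)/m$, and assume $\eta\le c_0$. With probability at least $1-(K/n)^K$, the matrix $\mathbf\Phi$ is*

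$$(3K,\ C\eta,\ 1+C\eta^{2/3},\ C\eta^{2/3}K)\text{-regular}$$

*for all $r$ and all norms satisfying (2).*

*Proof:* Put $s=3K$ and $D=\lceil d^2\rceil$. Let $\|\mathbf M\|_{(D)}$ be the Euclidean norm of the $D$ largest singular values of $\mathbf M$. This is an orthogonally invariant norm, bounded by both $\|\mathbf M\|_F$ and $\sqrt D\|\mathbf M\|_2$. Split the singular value decomposition after $D$ terms and apply (5) to each part. This gives

$$\|\mathbf M\|_\to\le2\|\mathbf M\|_{(D)}.\tag{9}$$

**Step 1: condition (a).** Fix a set $V$ of size $s$. Take the $D$ largest deviations of the singular values of $\mathbf\Phi_V$ from $1$, and consider their Euclidean norm. By the Hoffman–Wielandt inequality, it is 1-Lipschitz in $\mathbf\Phi_V$ for the Frobenius norm. By (G2), its mean is $O(d\sqrt{s/m})$.

There are at most $e^{sb}$ sets $V$. By (G1), this quantity is $O(\eta)$ for all of them, except with probability $e^{-sb}$. Then (9) gives $\|\mathbf G-\mathbf I\|_\to\lesssim\eta$ for every Gram matrix $\mathbf G$ of at most $s$ columns. If $T$ denotes the positions before a tail $J$, then

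$$\mathbf L_{JJ}\mathbf L_{JJ}'=\mathbf G_{JJ}-\mathbf G_{JT}\mathbf G_{TT}^{-1}\mathbf G_{TJ}.$$

A Neumann series for $\mathbf G_{TT}^{-1}$ proves (a). In particular, $|L_{tt}^2-1|\lesssim\eta$.

**Step 2: dyadic blocks.** For (b) it suffices to treat lists of length $s$, since shorter lists give leading submatrices. Bisect $\{1,\dots,s\}$ repeatedly, as in the Rademacher–Menshov argument. Level $k\ge0$ has at most $2^k$ intervals. Each non-singleton interval $I$ of that level has length at most $2s2^{-k}$, and splits into an earlier half $I^-$ and a later half $I^+$. The blocks $\mathbf L_{I^+I^-}$ tile the strictly lower triangle of $\mathbf L$.

Put $a_I=\|\mathbf L_{I^+I^-}\|_{(D)}$. By (G2) and (G3), its mean $\bar a_I$ is the same for all fixed lists, and $\bar a_I\lesssim\eta2^{-k/2}$. Define

$$F_k=\Big(\sum_{I\text{ at level }k}(a_I-\bar a_I)_+^2\Big)^{1/2}.$$

This is a 1-Lipschitz function of the entries of $\mathbf L$ below the diagonal. For a fixed list, (G1) gives $\mathbb EF_k^2\le s/m$.

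Now $\mathbf L_{I^+I^-}=\mathbf\Phi_{I^+}'\mathbf Q_{I^-}$. Reordering columns within the intervals of level $k+1$ only permutes the rows of this block and changes the orthonormal basis $\mathbf Q_{I^-}$ of a fixed subspace. So it leaves $a_I$ unchanged. Hence $F_k$ depends only on which indices are assigned to each interval of level $k+1$.

There are at most $\binom ns2^{(k+1)s}\le e^{s(b+k+1)}$ such assignments. Apply (G1) with $u^2=4s(b+k+1)$ to one list from each. Except with probability $\sum_ke^{-s(b+k+1)}\le e^{-sb}$, we obtain

$$F_k^2\lesssim(k+1)\eta^2\quad\text{for all lists and all }k.\tag{10}$$

**Step 3: condition (b).** Call an interval $I$ at level $k$ *bad* if $a_I>\bar a_I+\eta^{2/3}2^{-k/4}$. By (10), level $k$ has $O((k+1)\eta^{2/3}2^{k/2})$ bad intervals. The union $E$ of all bad intervals therefore satisfies

$$|E|\lesssim\eta^{2/3}K\sum_k(k+1)2^{-k/2}\lesssim\eta^{2/3}K.$$

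Setting the rows in $E$ to zero removes every bad block from $\mathbf L'$. The remaining blocks of one level occupy disjoint rows and disjoint columns. By (9), their sum has $\|\cdot\|_\to$-norm $O(\eta^{2/3}2^{-k/4})$. Summing over $k$ and using $|L_{tt}^2-1|\lesssim\eta$ proves (b). The total failure probability is at most $2e^{-sb}\le(K/n)^K$. $\square$

**Theorem 2.** *Let $0<\varepsilon\le1$ and $n\ge3K$, and let $\mathbf\Phi$ be Gaussian with $m$ as in (4). With probability at least $1-(K/n)^K$, the following holds simultaneously for all $r$, all norms satisfying (2), all joint $K$-sparse $\mathbf X$ and all $\mathbf W$. After $N=\lceil(1+\varepsilon)K\rceil$ iterations,*

$$\|\mathbf X-\hat{\mathbf X}^N\|_{\rm mix}\le\frac C{\sqrt\varepsilon}\max_{|T|\le3K}\|\mathbf\Phi_T'\mathbf W\|_{\rm mix},\qquad\|\mathbf X-\hat{\mathbf X}\|_F\le\frac{Cd}{\sqrt\varepsilon}\|\mathbf W\|_F.$$

*Proof:* Condition (4) makes $\eta^{2/3}$ a small multiple of $\varepsilon$. Proposition 3 then gives $\gamma\le1/2$, $N_0\le\varepsilon K/4$ and $c_*\le1+\varepsilon/2$. Apply Theorem 1 with $c=1+3\varepsilon/4$. $\square$

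**Remark 2.** The sampling order $K\log\frac nK$ of [6] is kept whenever $d^2\lesssim\log\frac nK$. For the $\ell_1$ rule in general, the order is $K(r+\log\frac nK)$.

### 3.3. Necessity of the term $Kd^2$

**Theorem 3.** *Fix $1\le p<\infty$ and $c\ge1$, and put $d^2=r^{|2/p-1|}$. There is $C_2=C_2(p,c)$ with the following property. Let $r\le K$ and $n\ge(c+3)K$, and let $\mathbf\Phi$ be Gaussian with*

$$C_2K\log n\le m\le Kd^2/C_2.$$

*With probability at least $1-1/n$, there is an $\mathbf X$ with exactly $K$ nonzero rows for which noiseless $\ell_p$-SOMP finds fewer than $K/2$ indices of $S$ in $N=\lceil cK\rceil$ iterations.*

*Proof:* Implied constants may depend on $p$ and $c$, but not on $C_2$. Put $\omega=\sqrt{K/m}$ and $\delta=\omega\sqrt{\log n}$. The hypotheses give

$$\omega\le\delta\le C_2^{-1/2},\quad d\omega\ge C_2^{1/2},\quad K\ge r\ge C_2^2\log n,\quad\delta/\sqrt r\le\omega/C_2.\tag{11}$$

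Each random event below holds with probability $1-O(n^{-2})$. First, $\delta_{N+K}\lesssim\delta$ by (G2) and a union bound.

**Step 1: the signal.** Fix disjoint index sets $S$ and $\Pi$ of sizes $K$ and $N+K$. We construct $\mathbf Y=\mathbf\Phi_S\mathbf X^S$ such that

$$\|\mathbf Y\|_2\lesssim\sqrt{K/r},\quad\|\mathbf\Phi_S'\mathbf Y\|_{\rm mix}\lesssim\sqrt K,\quad\max_{i\in S}\|\phi_i'\mathbf Y\|_2\lesssim1,\quad\min_{j\in\Pi}\|\phi_j'\mathbf Y\|\gtrsim d\omega.\tag{12}$$

Let $\mathbf E_k\in\mathbb R^{k\times r}$ have rows that run cyclically through the standard basis. For $k\ge r$, its singular values are of order $\sqrt{k/r}$.

*Case $p\le2$.* Here $\|\cdot\|=\|\cdot\|_p$. Take $\mathbf X^S=(\mathbf\Phi_S'\mathbf\Phi_S)^{-1}\mathbf E_K$. Then $\mathbf\Phi_S'\mathbf Y=\mathbf E_K$, which gives the first three bounds. Given $\mathbf\Phi_S$, each $\phi_j'\mathbf Y$ with $j\in\Pi$ is Gaussian with covariance comparable to $(\omega^2/r)\mathbf I$. By (G1), its $\ell_1$ norm is $\gtrsim\sqrt r\,\omega$. The last bound follows from $\|\mathbf v\|_p\ge r^{1/p-1}\|\mathbf v\|_1$.

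*Case $p>2$.* Here $\|\cdot\|=d\|\cdot\|_p$. Take $\mathbf Y=\omega^{-1}\mathbf P_S\mathbf\Phi_\Pi\mathbf E_{N+K}$. Given $\mathbf\Phi_S$, the coordinates of $\mathbf Y$ in an orthonormal basis of the range of $\mathbf\Phi_S$ are independent Gaussians with variances of order $1/r$. In particular, $\mathbb E\|\phi_i'\mathbf Y\|^2\lesssim d^2r^{2/p-1}=1$ for $i\in S$. The first three bounds follow from (G1) and (G2). For $j\in\Pi$, the entry of $\phi_j'\mathbf Y$ in the column assigned to $j$ is

$$\omega^{-1}\|\mathbf P_S\phi_j\|_2^2+O\big(\omega\sqrt{(\log n)/r}\big)\gtrsim\omega.$$

This gives the last bound.

In both cases, all rows of $\mathbf X^S$ are nonzero almost surely.

**Step 2: a uniform estimate.** For a list of length at most $N+K$, let $\mathbf\Delta$ be the strictly lower part of $\mathbf L$. We claim that for all such lists, all sets $A$ of positions and all $\mathbf U$,

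$$\|\mathbf\Delta_{AA}\mathbf U\|_F\lesssim\sqrt{|A|/m}\,\|\mathbf U\|_F+\delta\|\mathbf U\|_2.\tag{13}$$

Fix the list and $A$. By (G2), (G3) and Jensen's inequality, $\mathbb E\|\mathbf\Delta_{AA}\|_2\le2\sqrt{|A|/m}$. So $\|\mathbf\Delta_{AA}\|_2\le4\sqrt{|A|/m}$ with probability at least $1/2$. There are $n^{O(K)}$ choices of the list and $A$. By (G1), for all of them $\mathbf\Delta_{AA}$ is within Frobenius distance $O(\delta)$ of a matrix with that spectral bound. This proves (13). In particular, $\|\mathbf\Delta\|_2\lesssim\delta$.

**Step 3: correlations change little.** Put $h=\lceil K/\sqrt{C_2}\rceil$. Consider a list of length at most $N+K$ with an initial segment $T$ such that $|T|\le N$ and $|T\cap S|\le h$. Let $\mathbf B$ equal $\mathbf Q'\mathbf Y$ on $T$ and zero elsewhere. Row $t$ of $\mathbf\Delta\mathbf B$ is the amount subtracted from $\phi_t'\mathbf Y$ by projecting out the members of $T$ that precede $t$.

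We have $\|\mathbf B\|_2\lesssim\sqrt{K/r}$ and $\|\mathbf B\|_F\lesssim\sqrt K$. So (11) and (13) give $\|\mathbf\Delta\mathbf B\|_F\lesssim\omega\sqrt K$. The same computation for the list consisting of $S$ followed by $T\setminus S$ gives $\|\mathbf\Phi_{T\setminus S}'\mathbf Y\|_F\lesssim\omega\sqrt K$. For $t\in T$ we have $L_{tt}\mathbf B^t=\phi_t'\mathbf Y-(\mathbf\Delta\mathbf B)^t$, with $L_{tt}\ge1/2$. Therefore

$$\|\mathbf B^{T\setminus S}\|_F\lesssim\omega\sqrt K,\qquad\|\mathbf B^{T\cap S}\|_F\lesssim\sqrt h+\omega\sqrt K.$$

Let $A$ be any set of $h$ positions. Apply (13) on $A\cup(T\cap S)$ to $\mathbf B^{T\cap S}$, and apply $\|\mathbf\Delta\|_2\lesssim\delta$ to $\mathbf B^{T\setminus S}$. With (11), this gives

$$\|(\mathbf\Delta\mathbf B)^A\|_F\lesssim\sqrt{h/m}\,(\sqrt h+\omega\sqrt K)+\delta\sqrt{K/r}+\delta\omega\sqrt K\lesssim C_2^{-1/4}\omega\sqrt h.\tag{14}$$

**Step 4: contradiction.** Suppose SOMP picks its $h$-th index of $S$ at iteration $k\le N$. For $t\le k$, apply (14) to $T=S^{t-1}$ followed by $h$ unselected members of $\Pi$. By (2) and (12), one of these members has score $\gtrsim d\omega$ when $C_2$ is large. Hence $\sigma_t\gtrsim d\omega$ for all $t\le k$.

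Now take $T=S^k$ in order of selection and $A=T\cap S$. By (12) and (14),

$$d\omega\sqrt h\lesssim\Big(\sum_{t\in A}\sigma_t^2\Big)^{1/2}\lesssim\sqrt K+C_2^{-1/4}d\omega\sqrt h\lesssim C_2^{-1/4}d\omega\sqrt h.$$

For large $C_2$ this is impossible, and $h\le K/2$. $\square$

**Remark 3.** The proof uses only that the selected score is within a constant factor of the largest, so it survives normalization of the columns. Take $p=1$, $r=K$, $n=K^2$ and $m=\lceil K^{3/2}\rceil$. As $K\to\infty$, we have $\delta_{\lceil3.8K\rceil}\to0$ in probability, yet recovery in $\lceil2.8K\rceil$ iterations fails. So no absolute bound on the isometry constant gives (3) for the $\ell_1$ rule.

### 3.4. Robustness for a fixed signal

The signal in Theorem 3 depends on $\mathbf\Phi$. We now show that this dependence is essential. For a matrix $\mathbf U$ with $r$ columns, put

$$w(\mathbf U)=\mathbb E\|\mathbf g'\mathbf U\|,\qquad\varsigma(\mathbf U)=\big(\operatorname{Var}\|\mathbf g'\mathbf U\|\big)^{1/2}.$$

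**Theorem 4.** *Fix any $r$, any norm on $\mathbb R^r$, a joint $K$-sparse $\mathbf X$ and a matrix $\mathbf W$. Let $n\ge2K$, and let $\mathbf\Phi$ be Gaussian with $m\ge CK\log n$. With probability at least $1-e^{-c_0m/K}$, there is $k\le K$ such that*

$$S^k\subseteq S\quad\text{and}\quad\varsigma(\mathbf X^{S\setminus S^k})\le C\,w(\mathbf W).\tag{15}$$

*On the same event, $K$ iterations recover $\mathbf X$ exactly if $\mathbf W=\mathbf 0$, and the $\ell_1$ rule satisfies*

$$\|\mathbf X-\hat{\mathbf X}^K\|_F\le C\sum_{l=1}^r\|\mathbf W_l\|_2.\tag{16}$$

For large $r$, interference between columns can make every score much larger than every row of $\mathbf X$, so the triangle inequality does not separate correct from incorrect indices. The next lemma compares their scores directly. Its use of (G4) to obtain variance-sensitive bounds follows Paouris and Valettas [16].

**Lemma 1.** *Let $k\le K$ and $m\ge CK\log(2K)$. Let $\mathbf A\in\mathbb R^{m\times k}$, with columns $\mathbf a_i$, and $\psi\in\mathbb R^m$ be independent and standard Gaussian. Let $f$ be a nonzero seminorm on $\mathbb R^k$, and $\varsigma^2=\operatorname{Var}f(\mathbf g)$. There is a deterministic $\tau$ such that, with probability at least $1-e^{-c_0m}$ over $\mathbf A$,*

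$$\sum_{i=1}^k\big(f(\mathbf A'\mathbf a_i)-\tau\big)_+^2\ge c_0m^2\varsigma^2,\qquad\Pr\nolimits_\psi\big(f(\mathbf A'\psi)\ge\tau\big)\le e^{-c_0m/K}.\tag{17}$$

*Proof:* The vector $\mathbf x=\mathbf A'\psi$ has the law of $\|\psi\|_2\,\mathbf g$, with $\mathbf g$ independent of $\psi$. Put $q=\alpha m/K$ for a small absolute $\alpha$. By taking $C$ large, we may assume that $q$ exceeds any required multiple of $\log(2K)$. Choose $\tau$ with $\Pr(f(\mathbf x)\ge\tau)=e^{-q}$.

For 1-Lipschitz $F$, the gradient of $(\psi,\mathbf g)\mapsto F(\|\psi\|_2\mathbf g)$ has squared norm at most $\|\psi\|_2^2+\|\mathbf g\|_2^2$. So (G1) gives $\operatorname{Var}F(\mathbf x)\lesssim m$ and $\|F(\mathbf x)-\mathbb EF(\mathbf x)\|_{L^q}\lesssim\sqrt{qm}$. By Hölder's inequality,

$$\mathbb E\big[(F(\mathbf x)-\mathbb EF(\mathbf x))^2\,\big|\,\mathcal E\big]\lesssim qm\quad\text{whenever }\Pr(\mathcal E)\ge e^{-8q}.\tag{18}$$

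**Step 1: the upper tail is spread out.** We show that

$$\Pr\big(f(\mathbf x)\ge\tau+\tfrac14\varsigma\sqrt{qm}\big)\ge e^{-7q}.\tag{19}$$

Conditioning on $\|\mathbf g\|_2$ and using homogeneity gives $\varsigma^2\gtrsim(\mathbb Ef(\mathbf g))^2/k$. Hence $(\mathbb Ef(\mathbf g)^4)^{1/2}\lesssim K\varsigma^2$ by (G1). Take $H$ from (G4), with right derivative $\dot H$. Splitting at $\xi=\sqrt q$ and using Cauchy–Schwarz,

$$\varsigma^2\le\mathbb E(H(\xi)-H(0))^2\le\dot H(\sqrt q)^2+O(K\varsigma^2e^{-q/4}).$$

So $\dot H(\sqrt q)\ge\varsigma/2$.

The events $\{\|\psi\|_2H(\xi)\ge\tau\}$, $\{\xi\ge0\}$ and $\{\|\psi\|_2\ge\sqrt m/2\}$ are increasing in the independent variables $\|\psi\|_2$ and $\xi$. By Harris's inequality, their intersection has probability at least $e^{-q}/4$. Translate this intersection by $2\sqrt q$ in $\xi$. Cauchy–Schwarz applied to the Gaussian density ratio shows that the translate has probability at least $(e^{-q}/4)^2e^{-4q}\ge e^{-7q}$. The translation raises $H(\xi)$ by at least $\varsigma\sqrt q/2$, which proves (19).

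**Step 2: coordinate shifts cross the threshold.** Write $f=\max_{\mathbf y\in\mathcal Y}\langle\mathbf y,\cdot\rangle$, with $\mathcal Y$ compact, convex and symmetric. Let $f_0$ be the maximum over those $\mathbf y$ with $\|\mathbf y\|_2\le c_1\varsigma$, for a small absolute $c_1$.

The function $f_0$ is $c_1\varsigma$-Lipschitz, and $\Pr(f_0(\mathbf x)\le\tau)\ge1/2$. If $\{f_0(\mathbf x)\ge\tau+\frac14\varsigma\sqrt{qm}\}$ had probability at least $e^{-8q}$, then (18) applied to these two events would give $\varsigma\lesssim c_1\varsigma$. This is false for small $c_1$.

Put $\mathcal Y_1=\{\mathbf y\in\mathcal Y:\|\mathbf y\|_2\ge c_1\varsigma\}$. By (19), the event $\mathcal E$ that $\langle\mathbf y,\mathbf x\rangle\ge\tau$ for some $\mathbf y\in\mathcal Y_1$ has probability at least $e^{-7q}-e^{-8q}\ge e^{-8q}$. Define

$$F(\mathbf v)=\max_{\mathbf y\in\mathcal Y_1}\frac{(\langle\mathbf y,\mathbf v\rangle-\tau)_+}{\|\mathbf y\|_2}.$$

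This function is even and 1-Lipschitz, and $(f-\tau)_+\ge c_1\varsigma F$. On $\mathcal E$, the witnessing $\mathbf y$ gives

$$\sum_i\sum_\pm F(\mathbf x\pm m\mathbf e_i)^2\ge\sum_i\frac{m^2y_i^2}{\|\mathbf y\|_2^2}=m^2,$$

where $\mathbf e_i$ are the standard basis vectors. By symmetry, $M_i=\mathbb EF(\mathbf x\pm m\mathbf e_i)$ does not depend on the sign. Condition on $\mathcal E$ and apply (18) to the $2k$ terms. We get

$$m\le\Big(2\sum_iM_i^2\Big)^{1/2}+O(\sqrt{Kqm}).$$

Since $Kqm=\alpha m^2$, a small $\alpha$ gives $(\sum_iM_i^2)^{1/2}\ge m/2$.

**Step 3: the first bound.** The vector $\mathbf A'\mathbf a_i$ has the law of $\mathbf x$ with its $i$-th entry replaced by $\|\psi\|_2^2$. That vector is within $O(\sqrt m)$ of $\mathbf x+m\mathbf e_i$ in $L^2$. Hence $\mathbb E(F(\mathbf A'\mathbf a_i)-M_i)^2\lesssim m$. By Markov's inequality,

$$\Gamma(\mathbf A):=\Big(\sum_iF(\mathbf A'\mathbf a_i)^2\Big)^{1/2}\ge m/4$$

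with probability at least $3/4$.

On the set $\{\|\mathbf A\|_2\le2\sqrt m\}$, we have

$$|\Gamma(\mathbf A)-\Gamma(\tilde{\mathbf A})|\le\|\mathbf A'\mathbf A-\tilde{\mathbf A}'\tilde{\mathbf A}\|_F\le4\sqrt m\,\|\mathbf A-\tilde{\mathbf A}\|_F.$$

Within that set, $\{\Gamma\le m/8\}$ is therefore at distance at least $\sqrt m/32$ from $\{\Gamma\ge m/4\}$. By (G1) and (G2), $\Gamma>m/8$ with probability at least $1-e^{-c_0m}$. This proves the first bound in (17).

**Step 4: the second bound.** Let $\pi(\mathbf A)=\Pr_\psi(f(\mathbf A'\psi)\ge\tau)$. Let $\mathbf\Psi$ have $K$ independent copies $\psi_j$ of $\psi$ as columns. By (G2), $\mathbf\Psi'\mathbf\Psi\preceq2\operatorname{diag}(\mathbf\Psi'\mathbf\Psi)$ except with probability $e^{-c_0m}$.

Given such a $\mathbf\Psi$, the vectors $\mathbf A'\psi_j$ have joint covariance $\mathbf\Psi'\mathbf\Psi\otimes\mathbf I_k$, so (G5) applies. Independence of the $\psi_j$ and Jensen's inequality then give

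$$\mathbb E\,\pi(\mathbf A)^K=\Pr\big(f(\mathbf A'\psi_j)\ge\tau\ \forall j\big)\le e^{-qK/2}+e^{-c_0m}.$$

Since $qK=\alpha m$, Markov's inequality proves the second bound, after decreasing $c_0$. $\square$

*Proof of Theorem 4:* Fix $T\subsetneq S$, put $\Lambda=S\setminus T$, and condition on $\mathbf\Phi_T$. Apply Lemma 1 in the range of $\mathbf P_T^\perp$, which has dimension at least $m/2$. Take $\mathbf A=\sqrt m\,\mathbf P_T^\perp\mathbf\Phi_\Lambda$ and $f(\mathbf v)=\|\mathbf v'\mathbf X^\Lambda\|$, and put $\tau_T=\tau/m$.

The seminorm $\mathbf v\mapsto\|\mathbf v'\mathbf P_T^\perp\mathbf W\|$ has Gaussian mean at most $w(\mathbf W)$ by Jensen's inequality, so it is $O(w(\mathbf W))$-Lipschitz. By (17) and (G1), the following hold except with probability $e^{-c_0m}$:

$$\sum_{i\in\Lambda}\big(\|\phi_i'\mathbf P_T^\perp\mathbf\Phi\mathbf X\|-\tau_T\big)_+^2\gtrsim\varsigma(\mathbf X^\Lambda)^2,\qquad\sum_{i\in\Lambda}\|\phi_i'\mathbf P_T^\perp\mathbf W\|^2\lesssim w(\mathbf W)^2,\tag{20}$$

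$$\Pr\Big(\|\phi_j'\mathbf P_T^\perp\mathbf Y\|>\tau_T+Cw(\mathbf W)/\sqrt K\ \Big|\ \mathbf\Phi_S\Big)\le2e^{-c_0m/K}\quad(j\notin S).\tag{21}$$

By a union bound over at most $2^K$ sets, they hold for all $T$ at once.

As in Tropp and Gilbert [8], consider the run of SOMP that may select only from $S$. Its index sets depend only on $\mathbf\Phi_S$. So, except with probability $2nKe^{-c_0m/K}$, none of the events in (21) occurs along this run.

Suppose that at some stage $\varsigma(\mathbf X^\Lambda)$ exceeds a large multiple of $w(\mathbf W)$. By (20) and the triangle inequality, some $i\in\Lambda$ has score at least $\tau_T+c_0\varsigma(\mathbf X^\Lambda)/\sqrt K$. This exceeds every score outside $S$. Hence the unrestricted run agrees with the restricted one until (15) holds. For $m\ge CK\log n$, the failure probabilities sum to at most $e^{-c_0m/K}$, and we may also require $\delta_{2K}\le1/2$.

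If $\mathbf W=\mathbf 0$, then (15) forces $S^k=S$, since $\varsigma(\mathbf U)>0$ for $\mathbf U\ne\mathbf 0$.

For the $\ell_1$ rule, $w(\mathbf W)=\sqrt{2/\pi}\sum_l\|\mathbf W_l\|_2$. Absolute values of centered jointly Gaussian variables are nonnegatively correlated, so $\varsigma(\mathbf U)^2\ge(1-2/\pi)\|\mathbf U\|_F^2$. Finally,

$$\|\mathbf X-\hat{\mathbf X}^K\|_F\lesssim\|\mathbf R^K\|_F+\|\mathbf W\|_F\le\|\mathbf R^k\|_F+\|\mathbf W\|_F\lesssim\|\mathbf X^{S\setminus S^k}\|_F+\|\mathbf W\|_F.$$

Together with (15), this proves (16). $\square$

## 4. CONCLUSION

We have extended the robustness theorem of [6] to every selection norm. With Gaussian measurements, $\lceil(1+\varepsilon)K\rceil$ iterations suffice uniformly, and a non-Euclidean norm adds only a term of order $Kd^2$ to the sampling complexity. For $\ell_p$ rules with $p<\infty$ and $r\le K$, this term is necessary whenever it dominates $K\log n$. For a fixed signal, $K$ iterations and $O(K\log n)$ measurements suffice for every norm. We have not optimized the factor $\varepsilon^{-3}$. A matching lower bound for general norms and an extension of Theorem 4 to non-Gaussian matrices remain open.
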